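# The Cost of a Fixed Reporting Timetable for Decision Support with Many Distributed Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an integrating decision support system, panels of experts report in an order that a graph constrains only partially. We ask how much expected utility is lost by fixing that order in advance, rather than choosing each panel in the light of the evidence. We consider finite distributed dynamic models in which every report is followed at once by its decision, and the utility is a sum of non-negative terms, each attached to the ancestral set of a leaf. For a fixed horizon $T\ge2$ and $n$ leaves with a common father, the worst-case ratio between the adaptive score and that of the best timetable is asymptotic to $(n/4)^{1-2^{1-T}}$ as $n\to\infty$. Shuffling the leaves at random in every period attains this bound, whereas any one timetable chosen without knowledge of the model can lose a factor $n$. When the leaves have a fixed number of fathers, we find the smallest and largest asymptotic values of the ratio. For every connected decomposable graph we also determine the exact worst-case ratio between two given timetables.

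**Keywords:** Bayesian decision theory; decision support systems; graphical models; adaptivity gap; increasing subsequences

## 1. Introduction

A center that manages an emergency hears from many panels of experts and must often act on each report as it arrives. Some reports necessarily precede others: contamination is assessed before its effects on health. Others, such as assessments of different regions, have no natural order. The center can publish a timetable for these, or it can decide whom to hear next as events unfold. A timetable is much easier to operate, so it is useful to know what it can cost.

Leonelli and Smith (2015) introduced the distributed dynamic model (DDM) for such systems. A distinctive feature of their framework is that reports and decisions within a time slice are only partially ordered. Their algorithm returns one optimal score without reference to how the order is completed. This is correct for a single slice. Over several slices, however, a later decision of a common ancestor couples the branches of the graph, and the score can depend on the order. Here we measure that dependence.

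Earlier work on the order of decisions in graphical models is qualitative or algorithmic. Nielsen and Jensen (1999) characterized the partial influence diagrams whose optimal strategies do not depend on the order. Jensen and Vomlelová (2002) showed how to solve diagrams in which the next action is chosen from the evidence.

Quantitative comparisons exist in other settings. In optimal stopping with independent variables, choosing the order adaptively gains nothing (Hill 1983). In stochastic probing, where one chooses which variables to inspect, the *adaptivity gap* is polylogarithmic even for general downward-closed constraints (see Rubinstein and Singla 2026). Berker et al. (2026) expressed the largest multiplicative gain from refining the information in a given decision tree through fractional chromatic numbers. We know of no earlier evaluation of the adaptivity gap for a DDM.

Section 2 states our assumptions: finite spaces, non-negative utility terms, and decisions that cannot be postponed. Section 3 finds the worst-case ratio between two timetables. That result is of the same type as the theorem of Berker et al., although neither timetable need refine the other and our graph has only one vertex per leaf panel.

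Section 4 contains the main result. For fixed $T$ and $n\to\infty$ leaves with a common father, the gap is asymptotic to $(n/4)^{1-2^{1-T}}$, which is $\sqrt n/2$ for two slices. The constant comes from the longest increasing subsequence of a random permutation. The main difficulty is that the order chosen by an adaptive center depends on reports that a center with a timetable has not yet seen.

## 2. The Scheduled Decision Support System

### 2.1. The integrating system

The panels are the vertices of a directed acyclic graph $\mathcal G$ with at least two vertices. We assume that $\mathcal G$ is connected, ignoring directions, and decomposable, meaning that the parents of each vertex are pairwise adjacent. The last parent of a vertex, its *father*, then has all the other parents as ancestors. The father relation therefore defines a rooted tree.

Let $A(i)$ consist of $i$ and its ancestors, which form a chain, and put $A(S)=\bigcup_{i\in S}A(i)$. We write $Le$ for the set of leaves, $n=|Le|$, and $r$ for the number of distinct fathers of leaves. An order of the panels is *admissible* if every panel follows its father.

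**Structural Assumption 1 (Turns).** *In each slice $t=1,\dots,T$ every panel has one turn, and the turns occur in an admissible order. In the turn of $i$ the center observes a report $Y_t(i)$ and then takes a decision $d_t(i)$, before the next turn begins. The center forgets nothing. All spaces are finite.*

**Structural Assumption 2 (Locality).** *Given the past, the law of $Y_t(i)$ and the set of decisions available for $i$ depend only on the reports and decisions so far of the panels in $A(i)$.*

**Structural Assumption 3 (Utility).** *The utility is $\sum_{\ell\in Le}U_\ell$, where $U_\ell\ge0$ is a function of the reports and decisions of the panels in $A(\ell)$.*

A *problem* on $\mathcal G$ is a specification satisfying these assumptions. This covers finite DDMs with a compatible utility in the sense of Leonelli and Smith, when marginal utilities and weights are non-negative, because each term of such a utility involves a single ancestral set. An initial decision can be treated as part of the root's history, and we omit it. All our examples are DDMs with additive compatible utilities.

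### 2.2. Timetables and scores

**Definition 1.** *A **timetable** is a sequence $\tau=(\tau_1,\dots,\tau_T)$ of admissible orders. Its score $V(\tau)$ is the largest expected utility of a policy that follows it, and $V^{\rm fix}=\max_\tau V(\tau)$. The adaptive score $V^{\rm ad}$ is the largest expected utility when each next panel may also be chosen from the past. The **gap** $\Gamma(\mathcal G,T)$ is the supremum of $V^{\rm ad}/V^{\rm fix}$ over problems with $V^{\rm ad}>0$.*

By backward induction, deterministic policies attain these scores, and randomization cannot improve them. For a non-empty $S\subseteq Le$, let $V_S(\tau)$ and $V_S^{\rm ad}$ be the scores of the problem restricted to $A(S)$, with utility $\sum_{\ell\in S}U_\ell$.

**Lemma 1.**

*(a) $V_S(\tau)\le V(\tau)$.*

*(b) The sum $\sum_{\ell\in S}\mathbb E U_\ell$ is at most $V_S(\tau)$ under any policy following $\tau$, and at most $V_S^{\rm ad}$ under any adaptive policy.*

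*(c) $V(\tau)$ does not depend on $\tau_T$.*

*Proof.* For (a), use a policy for the restricted problem and act arbitrarily elsewhere. For (b), a center facing the restricted problem can run the given policy by sampling the reports outside $A(S)$ itself. By locality, the history on $A(S)$ keeps its law.

For (c), define functions $\varphi_i$ from the leaves upwards. For a leaf put $\varphi_i=\mathbb E\max_{d_T(i)}U_i$, and otherwise put $\varphi_i=\mathbb E\max_{d_T(i)}\sum_j\varphi_j$, summing over the panels with father $i$. The expectation is over $Y_T(i)$. After the root's turn in slice $T$, the optimal continuation is the sum of $U_\ell$ over finished leaves and of $\varphi_i$ over unfinished panels whose father has finished. This follows by backward induction, since the turn of $i$ affects only the term $\varphi_i$. So every order gives the value $\varphi_{\rm root}$ at the start of the slice. ∎

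A chain has only one admissible order. Hence (a) and (b) give, for every policy, leaf $\ell$ and timetable $\tau$,
$$\mathbb E U_\ell\le V(\tau),\qquad\text{and so}\qquad V^{\rm ad}\le nV(\tau).\tag{1}$$

## 3. Comparing timetables

### 3.1. An illustrative example

Take a root $1$, two leaves $2$ and $3$, and $T=2$. Let $Y_1(2)=Y_2(2)$ be a fair bit, let $d_1(3)$ and $d_2(1)$ be bits, and let everything else be trivial. Put
$$U_2=\mathbb 1\{d_2(1)=Y_2(2)\},\qquad U_3=\mathbb 1\{d_2(1)=d_1(3)\}.$$
Maximizing over the root's last decision leaves the message $1+\mathbb 1\{y_1(2)=d_1(3)\}$. The score is therefore $2$ if panel $2$ goes first in slice 1, and $3/2$ otherwise.

This message is not a sum of one function for each leaf. Algorithm 3.1 of Leonelli and Smith requires such a splitting, their equation (8), after optimization. Their Theorem 2 therefore needs a further hypothesis when $T\ge2$. (Numbering follows their preprint.) The example does not affect the evaluation of a fixed sequence of decisions.

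### 3.2. Word problems

One family supplies all our lower bounds. Let $N$ be the number of non-root panels, and fix an alphabet of $q$ letters and weights $w_\ell\ge0$.

- In each slice $t<T$ the root reports an admissible order $\sigma_t$, drawn from a given law, independently across slices. Let $\sigma_t(i)\in\{1,\dots,N\}$ be the position of $i$ among the non-root panels.
- Every other panel then reports an independent uniform letter $X_t(i)$. Its decision is a word of at most $N$ letters. The panel is *correct* at $t$ if its word has length $\sigma_t(i)$ and ends in $X_t(i)$.
- In slice $T$ each panel reports a copy of the earlier reports in its ancestral set. This is a function of its own past reports and its father's current one. The root chooses words $a_1,\dots,a_{T-1}$ of length $N$.
- Leaf $\ell$ is *paid* if, for every $t<T$, every non-root panel in $A(\ell)$ is correct at $t$ and its word is a prefix of $a_t$. Then $U_\ell=w_\ell$, and otherwise $U_\ell=0$.

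All other decisions are trivial. A center that follows the announced orders gets every leaf paid, by always choosing the word formed by the letters heard so far in the slice.

**Lemma 2.** *For any policy following a timetable $\tau$, the following holds with probability at least $1-TN^2/q$. For each $t<T$, any set of panels that are correct at $t$, and whose words are prefixes of a common word, is ordered identically by $\sigma_t$ and $\tau_t$.*

*Proof.* If $i$ precedes $j$ in $\tau_t$, the word of $i$ has the letter $X_t(j)$ in position $\sigma_t(j)$ with probability at most $1/q$. Exclude these events for all $t,i,j$. Now let $i,j$ belong to a set as in the statement, with $\sigma_t(j)<\sigma_t(i)$. The word of $j$ is a prefix of that of $i$, so the latter has $X_t(j)$ in position $\sigma_t(j)$. Thus $j$ precedes $i$ in $\tau_t$. ∎

### 3.3. The worst-case ratio

Given timetables $\sigma$ and $\tau$, let $H(\sigma,\tau)$ be the graph on $Le$ that joins $\ell$ and $\ell'$ when $\sigma_t$ and $\tau_t$ order $A(\ell)\cup A(\ell')$ differently for some $t<T$. Its fractional chromatic number $\chi_f$ is the largest total of non-negative vertex weights that give every independent set weight at most one.

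**Theorem 1.** *Under Structural Assumptions 1–3, the supremum of $V(\sigma)/V(\tau)$ over problems on $\mathcal G$ with $V^{\rm ad}>0$ equals $\chi_f(H(\sigma,\tau))$.*

The proof is in Appendix A.

**Corollary 1.** *Let $T\ge2$. For every timetable $\tau$, the supremum of $V^{\rm fix}/V(\tau)$ is $n$. If $T\ge3$, the same holds with $V(\tau)$ replaced by the best score among timetables that repeat one order in every slice.*

*Proof.* The upper bounds follow from (1). For the first lower bound, let $\sigma_1$ list the leaves last, in the reverse of their order in $\tau_1$. Then $H(\sigma,\tau)$ is complete.

For the second, take the word problem with unit weights in which $\sigma_1$ and $\sigma_2$ are deterministic and list the leaves in opposite orders. Take the other $\sigma_t$ deterministic too, so that $V^{\rm fix}=n$. By Lemma 2, a repeated order has score at most $1+nTN^2/q$. Let $q\to\infty$. ∎

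## 4. The cost of a fixed timetable

### 4.1. The gap

The **shuffled timetable** $\tau^*$ is the random timetable that hears the non-leaf panels first, in a fixed admissible order, and then the leaves in a uniformly random order, drawn independently for each slice. It uses no knowledge of probabilities or utilities.

**Theorem 2.** *Suppose Structural Assumptions 1–3 hold. Fix $T\ge2$ and put $\gamma=1-2^{1-T}$. For every $\varepsilon>0$ there is $n_0=n_0(T,\varepsilon)$ such that (a) and (b) hold for every $\mathcal G$ with $n/r\ge n_0$.*

*(a) Every problem satisfies*
$$V^{\rm ad}\le(1+\varepsilon)\,r^{1-\gamma}(n/4)^{\gamma}\;\mathbb E\,V(\tau^*).$$

*(b) Some problem satisfies $V^{\rm ad}\ge(1-\varepsilon)(n/4)^\gamma\,V^{\rm fix}>0$.*

*(c) For fixed $r$ and $n\to\infty$, the infimum and supremum of $\Gamma(\mathcal G,T)$ over graphs with these parameters are asymptotic to $(n/4)^\gamma$ and $r^{1-\gamma}(n/4)^\gamma$ respectively.*

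*In particular, when the leaves have a common father,*
$$\Gamma(\mathcal G,T)\sim(n/4)^{1-2^{1-T}}\qquad(n\to\infty).$$

The proof is in Appendix C. Since $\mathbb EV(\tau^*)\le V^{\rm fix}$, when $r=1$ a blind shuffle has asymptotically the same guarantee as the best timetable tailored to the problem.

We use two published facts about the length $L_s$ of the longest increasing subsequence of a uniform permutation of $s$ objects. First, $L_s/\sqrt s\to2$ in probability (Logan and Shepp 1977, Vershik and Kerov 1977). Second, if $M$ is a median of $L_s$ and $v>0$, then $\mathbb P(L_s\ge M+v)\le2\exp(-v^2/(4(M+v)))$ (Talagrand 1995, Section 7.1). Hence for each $\varepsilon>0$ there is $c_\varepsilon>0$ with
$$\mathbb P\big(L_s>(2+\varepsilon)\sqrt s\big)\le e^{-c_\varepsilon\sqrt s}\qquad\text{for all large }s.\tag{2}$$

### 4.2. Rehearsing an adaptive policy

To prove (a), the center runs the adaptive policy on an imagined history, using real reports where the timetable allows and invented ones elsewhere. Of $s$ leaves whose imagined histories are still true, about $2\sqrt s$ remain so after one more slice. Iterating $s\mapsto2\sqrt s$ from $n$ for $T-1$ slices gives $4(n/4)^{1-\gamma}$.

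We formalize one slice as follows. A finite set of panels has independent reports $X_i$, with laws $p_i$ of finite support and joint law $p$. A *rule* $\pi$ consults all the panels one at a time, choosing each from the values already seen. For $x$ in the support of $p$, let $\pi_j(x)$ be the panel consulted at step $j$. The *transcript* of $x$ is the sequence of pairs $(\pi_j(x),x_{\pi_j(x)})$, and $x^{(j)}$ denotes its first $j$ pairs. Given an initial segment of the transcript, the unconsulted reports are still independent with laws $p_i$.

**Definition 2.** *Give the panels independent uniform arrival times $\xi_i\in(0,1)$, independent of $X$ and known at the outset. The report $X_i$ is revealed at time $\xi_i$. A **rehearsal** of $\pi$ is a randomized procedure that may, at time $\xi_i$, **declare** for $i$ a partial transcript ending in $(i,X_i)$. At the end it outputs a vector $\tilde X$, and a set $S$ of panels whose declarations are initial segments of the transcript of $\tilde X$.*

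**Proposition 1.** *For every $\varepsilon>0$ and all sufficiently large $s$, every rule on at most $s$ panels has a rehearsal in which $|S|\le(2+\varepsilon)\sqrt s$ always, and*
$$\mathbb P(\tilde X=x,\ i\in S)\ \ge\ \frac{2-\varepsilon}{\sqrt s}\,p(x)\qquad\text{for all }x\text{ and }i.$$

The proof is in Appendix B. The bound must hold for every $x$, because the utility may be concentrated on rare transcripts.

The obvious procedure follows $\pi$ and decides, as each panel is named, whether to wait for its real report. This is online selection of an increasing subsequence, which yields only about $\sqrt{2s}$ panels (Samuels and Steele 1981). We recover the offline value $2\sqrt s$ by first sampling a small part of the future order, and then conditioning the invented reports so that it comes about. The real reports rarely disturb this plan, and two auxiliary procedures cover the cases in which they do.

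## 5. Discussion

The partial order of a DDM is harmless in the last slice, but can matter greatly before it. With many leaves below a common father, any single timetable can lose a factor $n$. For a fixed horizon, reshuffling in every slice reduces the worst-case loss to $(1+o(1))(n/4)^\gamma$, and no choice of timetable has a better asymptotic guarantee.

These are worst-case statements, and the word problems have very large decision spaces. The rehearsal shows that a good policy exists, but it uses an optimal adaptive policy and exact conditional laws, so it is not an efficient algorithm. The requirement to act on each report at once is essential: if $r=1$ and leaf decisions may wait until the end of the slice, the order is irrelevant.

Ratios also depend on the origin of the utility scale. For terms of arbitrary sign, the results apply to scores measured from $\sum_\ell\min U_\ell$. We have not determined the gap of each individual graph with $r>1$, nor its behavior when $T$ grows with $n$.

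## References

Alaei, S., 2014. Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers. SIAM Journal on Computing 43, 930–972.

Berker, R. E., Anagnostides, I., Tewolde, E., Zhang, B. H., Sandholm, T., Conitzer, V., 2026. What you earn from what you learn: characterization and complexity of the value of information. arXiv:2610.19488.

Hammersley, J. M., 1972. A few seedlings of research. In: Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability, Vol. 1. pp. 345–394.

Hill, T. P., 1983. Prophet inequalities and order selection in optimal stopping problems. Proceedings of the American Mathematical Society 88, 131–137.

Jensen, F. V., Vomlelová, M., 2002. Unconstrained influence diagrams. In: Proceedings of the Eighteenth Conference on Uncertainty in Artificial Intelligence. arXiv:1301.0574.

Leonelli, M., Smith, J. Q., 2015. Bayesian decision support for complex systems with many distributed experts. Annals of Operations Research 235, 517–542.

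Logan, B. F., Shepp, L. A., 1977. A variational problem for random Young tableaux. Advances in Mathematics 26, 206–222.

Nielsen, T. D., Jensen, F. V., 1999. Welldefined decision scenarios. In: Proceedings of the Fifteenth Conference on Uncertainty in Artificial Intelligence. pp. 502–511.

Rubinstein, A., Singla, S., 2026. Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437.

Samuels, S. M., Steele, J. M., 1981. Optimal sequential selection of a monotone sequence from a random sample. Annals of Probability 9, 937–947.

Talagrand, M., 1995. Concentration of measure and isoperimetric inequalities in product spaces. Publications Mathématiques de l'IHÉS 81, 73–205.

Vershik, A. M., Kerov, S. V., 1977. Asymptotics of the Plancherel measure of the symmetric group and the limiting form of Young tableaux. Soviet Mathematics Doklady 18, 527–531.

## Appendix A. Proof of Theorem 1.

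Let $v_\ell=\mathbb EU_\ell$ under an optimal policy following $\sigma$, and let $S$ be independent in $H=H(\sigma,\tau)$. Any two panels of $A(S)$ lie in some $A(\ell)\cup A(\ell')$ with $\ell,\ell'\in S$. So $\sigma_t$ and $\tau_t$ agree on $A(S)$ for all $t<T$. By Lemma 1,
$$\sum_{\ell\in S}v_\ell\le V_S(\sigma)=V_S(\tau)\le V(\tau).$$
The weights $v_\ell/V(\tau)$ are thus feasible for $\chi_f(H)$, which gives $V(\sigma)\le\chi_f(H)V(\tau)$.

Conversely, take optimal weights $w$ for $\chi_f(H)$, and the word problem in which the root announces the given orders $\sigma_t$. Then $V(\sigma)=\chi_f(H)$. Under $\tau$, on the event of Lemma 2, the paid leaves form an independent set. Hence $V(\tau)\le1+\chi_f(H)TN^2/q$. Let $q\to\infty$. ∎

## Appendix B. Proof of Proposition 1.

Fix $\eta\in(0,1/4)$ and put $g=\lceil4/\eta\rceil$. Since $L_s/\sqrt s\to2$ in probability, we can fix a perfect square $\lambda$ such that
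$$\mathbb E\min(L_\Lambda,2\sqrt\lambda)>(2-\eta)\sqrt\lambda,\qquad\Lambda\sim{\rm Poisson}(\lambda).$$
Let $B$ be a large multiple of $g$, and put $m=\lambda B$ and $k=\lambda B^2$. Until Step 5 there are exactly $k$ panels. How large $B$ must be depends only on $\eta$ and $\lambda$. Throughout, $X'$ is an auxiliary vector with law $p$, independent of $\xi$.

**Step 1: blocks and plans.** As in Hammersley (1972), we build increasing sequences inside diagonal blocks. Divide the steps into $B$ consecutive blocks of length $m$, and give block $b$ the window $I_b=((b-1)/B,\,b/B]$.

A step $j$ of block $b$ is a *candidate* for $(x,\xi)$ if $\xi_{\pi_j(x)}\in I_b$. The *plan* $Z_b(x,\xi)$ is the set of pairs $(j,\pi_j(x))$ over these candidates. Among the sets of at most $2\sqrt\lambda$ candidates in the block whose arrival times increase with $j$, take a largest, breaking ties lexicographically in $j$. Call its steps *selected*. They are determined by $Z_b$ and $\xi$.

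For fixed $x$ the times $\xi_{\pi_j(x)}$ are independent and uniform. So $\beta_j=\mathbb P_\xi(j\text{ is selected})$ does not depend on $x$, has period $m$, and is at most $1/B$. The number of candidates in a block is binomial with parameters $m$ and $1/B$, and converges in law to $\Lambda$. Hence, for large $B$,
$$\frac1m\sum_{j=1}^m\beta_j\ge\frac{(2-\eta)\sqrt\lambda}{m}=\frac{2-\eta}{\sqrt k}.\tag{B.1}$$

For $j$ in block $b$, holding $\xi$ fixed, define
$$R_j(x,\xi)=\frac{\mathbb P\big(Z_b(X',\xi)=Z_b(x,\xi)\mid X'^{(j-1)}=x^{(j-1)}\big)}{\mathbb P\big(Z_b(X',\xi)=Z_b(x,\xi)\mid X'^{(j)}=x^{(j)}\big)}.$$

The key observation is that *$R_j(x,\xi)$ does not depend on the arrival time of panel $\pi_j(x)$.* Indeed, $x^{(j-1)}$ determines the panels at steps $1,\dots,j$. Under either conditioning, the two plans therefore agree automatically at those steps. Their agreement at later steps involves only the arrival times of other panels.

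Call step $j$ *fragile* for $x$ if $\mathbb P_\xi(R_j(x,\xi)<1-\eta)>k^{-1/8}$. This property depends on $x$ only through $x^{(bm)}$.

**Step 2: the planned rehearsal.** Fix $\xi$, and suppose that the transcript $h$ of the first $b-1$ blocks has been built. Draw $z$ from the law of $Z_b(X',\xi)$ given that the transcript of $X'$ begins with $h$. Now build block $b$ step by step. At step $j$, with panel $i$, let $\mu_j$ be the law of $X'_i$ given the transcript so far and $Z_b(X',\xi)=z$.

- If $j$ is not selected, draw the value from $\mu_j$.
- If $j$ is selected, wait for $X_i$ and accept it with probability $\min\{1,\mu_j(X_i)/p_i(X_i)\}$. On acceptance, append it, declare the current transcript, and put $i$ in $S$. On rejection, draw the value from the law proportional to $(\mu_j-p_i)_+$.

Selected panels arrive in the order of their steps, so this procedure is feasible, and $X_i$ is independent of everything used before it. The second case is the usual maximal coupling: the appended value has law $\mu_j$, and a value $v$ is appended by acceptance with probability $\min\{p_i(v),\mu_j(v)\}$.

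Thus $\tilde X$ has law $p$ given $\xi$. Along the transcript of $x$, Bayes' rule gives $p_i(x_i)/\mu_j(x_i)=R_j(x,\xi)$. Therefore
$$\mathbb P(\tilde X=x,\ \pi_j(x)\in S\mid\xi)=p(x)\,\mathbb 1\{j\text{ is selected}\}\min\{1,R_j(x,\xi)\}.$$

Suppose $j$ is not fragile for $x$. By the key observation, the probability that $j$ is a candidate and $R_j<1-\eta$ is at most $k^{-1/8}/B$. Hence
$$\mathbb P(\tilde X=x,\ \pi_j(x)\in S)\ge(1-\eta)\big(\beta_j-k^{-1/8}/B\big)p(x).\tag{B.2}$$

**Step 3: fragile steps are few.** Call $x$ *exceptional* if some block has more than $2k^{1/4}$ fragile steps. We show that, for large $B$,
$$p(\{x:x\text{ is exceptional}\})\le1/k.\tag{B.3}$$

Let $M_b(x,\xi)$ count the steps of block $b$ with $R_j<1-\eta$. Define $c>0$ by $e^c=(2-\eta)/(2\sqrt{1-\eta})$. The function $(1+R)/(2\sqrt R)$ is at least one, and decreases on $(0,1]$. So
$$\sqrt R\;e^{c\mathbb 1\{R<1-\eta\}}\le(1+R)/2\qquad(R>0).\tag{B.4}$$

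Fix $\xi$, and condition $X'$ on the earlier transcript $h$ and on $Z_b=z$. Write $P(z\mid h)$ for the conditional probability of this plan. Given the transcript before step $j$, the mean of $R_j$ is $\sum_{v:\mu_j(v)>0}p_i(v)\le1$. By (B.4), the product over the block of the factors $\sqrt{R_j}\,e^{c\mathbb 1\{R_j<1-\eta\}}$ has mean at most one. The product of the $R_j$ telescopes to $P(z\mid h)$. Consequently
$$\mathbb E(e^{cM_b}\mid h,z)\le P(z\mid h)^{-1/2}.$$

There are at most $k^{2a}$ plans with $a$ pairs. Summing over plans, and then averaging over $h$ and $\xi$, gives
$$\mathbb E\big(e^{cM_b}k^{-3|Z_b|}\big)\le\sum_{a\ge0}k^{2a}k^{-3a}\le2.$$
The binomial law of $|Z_b|$ gives $\mathbb Ee^{|Z_b|}\le e^{(e-1)\lambda}$. Splitting according to whether $|Z_b|>k^{1/16}$, we obtain for large $B$
$$\mathbb P\big(M_b(X',\xi)>k^{1/8}\big)\le e^{(e-1)\lambda-k^{1/16}}+2k^{3k^{1/16}}e^{-ck^{1/8}}\le k^{-3}.$$

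If block $b$ has more than $2k^{1/4}$ fragile steps for $x$, then $\mathbb E_\xi M_b(x,\xi)>2k^{1/8}$. As $M_b\le k$, this implies $\mathbb P_\xi(M_b(x,\xi)>k^{1/8})\ge1/k$. By Markov's inequality, such $x$ have total probability at most $k^{-2}$. A union bound over the blocks proves (B.3).

**Step 4: two auxiliary rehearsals.** Both use the following device, which is the single-unit selection scheme of Alaei (2014).

Fix $\xi$ and a partial transcript $h$. Let $p_h$ be the law of its extension up to a given later step. Let $W$ be a set of panels outside $h$ whose reports have not yet been revealed. For $i\in W$, let $E_i$ be a set of extensions that all consult $i$, and suppose $\sum_{i\in W}p_h(E_i)\le1$. Put
$$c_i=1-\tfrac12\sum_{i'\in W:\ \xi_{i'}<\xi_i}p_h(E_{i'})\ \ge\ \tfrac12 .$$

When $i\in W$ arrives and nobody has been picked, run $\pi$ onwards from $h$, using the real $X_i$ and fresh independent values for all other unconsulted panels. The resulting extension $y$ has law $p_h$ and is independent of the earlier attempts. If $y\in E_i$, then with probability $1/(2c_i)$ pick $i$, adopt $y$, declare its segment ending at $i$, and put $i$ in $S$.

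By induction, nobody is picked before $i$ with probability $c_i$. Hence
$$\mathbb P(i\text{ is picked with extension }y)=\tfrac12\,p_h(y)\,\mathbb 1\{y\in E_i\}.\tag{B.5}$$
If the $E_i$ are disjoint, these masses sum over $i$ to at most $p_h(y)$. When nobody is picked we can then draw $y$ from the normalized remainder, so that the adopted extension has law exactly $p_h$.

*The exceptional rehearsal.* Use the device once, with $h$ empty, full transcripts as extensions, and $W$ the set of all panels. Let every $E_i$ be the set of exceptional transcripts. This is allowed by (B.3). If nobody is picked, output any vector. For exceptional $x$ and every $i$,
$$\mathbb P(\tilde X=x,\ i\in S)=p(x)/2.\tag{B.6}$$

*The fragile rehearsal.* Merge the blocks, and their windows, into consecutive groups of $g$. Use the device for each group in turn, extending the transcript to the end of the group. Let $W$ consist of the unconsulted panels that arrive in the group's window. Let $E_i$ be the event that $i$ is the only member of $W$ consulted at a fragile step of the group. These events are disjoint, and are determined by the end of the group. So each extension has law $p_h$, given $\xi$ and all that came before.

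Let $x$ be non-exceptional, and let $j$ be fragile for $x$. Its group has at most $2gk^{1/4}$ fragile steps. The probability over $\xi$ that $\pi_j(x)$ is the only one of their panels to arrive in the window is at least
$$\frac gB\Big(1-\frac{2g^2k^{1/4}}B\Big)\ge\frac g{2B}$$
for large $B$, since $B=\sqrt{k/\lambda}$. By (B.5),
$$\mathbb P(\tilde X=x,\ \pi_j(x)\in S)\ge\frac g{4B}\,p(x)\ge\frac{p(x)}{\eta B}.\tag{B.7}$$

**Step 5: mixing and shifting.** Run the planned, fragile and exceptional rehearsals with probabilities $1-2\eta$, $\eta$ and $\eta$. In every case $|S|\le2\sqrt\lambda B=2\sqrt k$. Each pair $(x,j)$ is covered by one of (B.2), (B.6) and (B.7). Since $\beta_j\le1/B$, for large $B$ we obtain
$$\mathbb P(\tilde X=x,\ \pi_j(x)\in S)\ge\big((1-3\eta)\beta_j-k^{-1/8}/B\big)p(x)\quad\text{for all }x,j.\tag{B.8}$$

Now take a rule on at most $s$ panels. Let $B$ be the least multiple of $g$ with $\lambda B^2\ge s+\lambda B$, so that $k/s\to1$ as $s\to\infty$. Add dummy panels, with constant reports and independent uniform arrival times, to make $k$ in all. Consult a uniformly random number in $\{0,\dots,m-1\}$ of them first, and the others last.

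For given $x$, the step of each original panel is now uniform modulo $m$. Averaging (B.8), using (B.1), and discarding the dummies gives
$$\mathbb P(\tilde X=x,\ i\in S)\ge\big((1-3\eta)(2-\eta)-\sqrt\lambda\,k^{-1/8}\big)\frac{p(x)}{\sqrt k}.$$
Take $\eta$ small and then $s$ large. ∎

## Appendix C. Proof of Theorem 2.

Below $\varepsilon\in(0,1)$ is arbitrary, and is made smaller at the end of each part. Given $s_0$, put $s_t=\lceil(2+\varepsilon)\sqrt{s_{t-1}}\rceil$. For large $s_0$ and all $1\le t<T$ we have $s_t\le(2+2\varepsilon)\sqrt{s_{t-1}}$. Iterating gives
$$4(s_0/4)^{1-\gamma}\le s_{T-1}\le4(1+\varepsilon)^2(s_0/4)^{1-\gamma}.\tag{C.1}$$

**Part (a) for $r=1$.** The non-leaf panels form a chain, the *trunk*, with which every admissible order begins. Fix a deterministic optimal adaptive policy $\Pi$, and let $P_\Pi$ be the law of its history. Put $s_0=n$ and $\alpha_t=(2-\varepsilon)/\sqrt{s_{t-1}}$.

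A center following $\tau^*$ maintains an imagined history $\tilde\omega_t$ of $\Pi$ over slices $1,\dots,t$, and a set of leaves $S_t$, starting from $S_0=Le$. For $t<T$ we ensure that:

- the real and imagined histories agree on the trunk and on $S_t$;
- $|S_t|\le s_t$;
- $\mathbb P(\tilde\omega_t=\omega,\ \ell\in S_t)\ge\alpha_1\cdots\alpha_t\,P_\Pi(\omega)$ for every history $\omega$ and leaf $\ell$.

In slice $t$ the center first copies the trunk's real reports into the imagined history, and takes the decisions that $\Pi$ prescribes there. By locality these reports have the correct conditional laws. It then samples imagined reports for the leaves outside $S_{t-1}$, from their laws given the imagined history.

With those values fixed, $\Pi$ induces a rule on $S_{t-1}$. By locality and the first property, the real reports of these leaves are independent and have the laws prescribed by the imagined history. Generate $\tau_t^*$ from fresh arrival times, and apply Proposition 1 with $s=s_{t-1}$.

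A declaration for $\ell$ fixes the imagined history up to the report of $\ell$. It therefore fixes the decision of $\Pi$ for $\ell$, and the center takes this decision. Other leaf decisions are arbitrary. The output of the rehearsal defines $\tilde\omega_t$ and $S_t$, and the first two properties follow.

For the third, condition on any past with $\tilde\omega_{t-1}=\omega'$ and $\ell\in S_{t-1}$. Proposition 1 gives the event $\{\tilde\omega_t=\omega,\ \ell\in S_t\}$ probability at least $\alpha_tP_\Pi(\omega\mid\omega')$. This completes the induction.

In slice $T$ the center again follows $\Pi$ on the trunk, and it chooses each leaf's decision to maximize that leaf's $U_\ell$. Given a past with $\tilde\omega_{T-1}=\omega$ and $\ell\in S_{T-1}$, the mean of $U_\ell$ is then at least $\mathbb E_\Pi(U_\ell\mid\omega)$. In all other cases $U_\ell\ge0$. For each value of $\tau^*$ we have described a randomized policy that follows it, so
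$$\mathbb EV(\tau^*)\ge\alpha_1\cdots\alpha_{T-1}V^{\rm ad}.$$
Since $\alpha_t\ge\frac{2-\varepsilon}{2+2\varepsilon}\cdot\frac{s_t}{s_{t-1}}$, the product of the $\alpha_t$ is at least $\big(\frac{2-\varepsilon}{2+2\varepsilon}\big)^{T-1}s_{T-1}/n$. By (C.1), $s_{T-1}/n\ge(n/4)^{-\gamma}$. This proves (a) for $r=1$ and all $n$ above some $n_*=n_*(T,\varepsilon)$.

**Part (a) in general.** Group the leaves by father into classes of sizes $n_1,\dots,n_r$. The restriction of $\tau^*$ to the ancestral set of a class is the shuffled timetable of that restricted problem. Apply Lemma 1 and the case just proved to the classes larger than $n_*$, and apply (1) to the remaining leaves. This gives
$$V^{\rm ad}\le\Big((1+\varepsilon)\sum_{a=1}^r(n_a/4)^\gamma+rn_*\Big)\mathbb EV(\tau^*).\tag{C.2}$$
By concavity the sum is at most $r^{1-\gamma}(n/4)^\gamma$. The term $rn_*$ is negligible against this as $n/r\to\infty$.

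**Part (b).** Take the word problem with unit weights and $q=TN^2n$, in which each $\sigma_t$ lists the leaves last, in uniformly random order. Then $V^{\rm ad}=n$. Fix a timetable $\tau$ and a deterministic policy following it. The event of Lemma 2 fails with probability at most $1/n$.

For $t<T$ and a leaf $\ell$, let $C_t(\ell)$ be the set of leaves that are correct at $t$ and whose word is a prefix of the word of $\ell$. This set is determined by the end of slice $t$. On the event of Lemma 2, it is ordered identically by $\sigma_t$ and $\tau_t$. Put $s_0=n$ and
$$\mathcal C_0=\{Le\},\qquad\mathcal C_t=\{C\cap C_t(\ell):C\in\mathcal C_{t-1},\ \ell\in Le\}.$$

If any leaves are paid, they all lie in $C_t(\ell_t)$, where $\ell_t$ is the last paid leaf in $\sigma_t$. So they lie in a single member of $\mathcal C_{T-1}$.

The family $\mathcal C_{t-1}$ has at most $n^t$ members and is independent of $\sigma_t$. For a fixed set $C$ of leaves, the largest subset on which $\sigma_t$ and $\tau_t$ agree has size distributed as $L_{|C|}$. Consider the event that some member of $\mathcal C_{t-1}$ of size at most $s_{t-1}$ contains such a subset of size greater than $s_t$. By (2) and monotonicity of $L_s$ in law, its probability is at most
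$$n^t\exp\big(-c_\varepsilon\sqrt{s_{t-1}}\big)=o(1/n),$$
because $s_{t-1}$ is at least a fixed positive power of $n$.

Outside these events, and on the event of Lemma 2, induction shows that every member of $\mathcal C_t$ has size at most $s_t$. Since at most $n$ leaves are ever paid,
$$V^{\rm fix}\le s_{T-1}+O(1),\tag{C.3}$$
uniformly in $\mathcal G$. The upper bound in (C.1) now proves (b). Note that $V^{\rm fix}>0$ by (1).

**Part (c).** Parts (a) and (b) give the two bounds, so it remains to attain them. For the infimum, take classes of sizes $n-r+1,1,\dots,1$ and use (C.2).

For the supremum, attach $r$ chains of $D=\lceil\log_2n\rceil$ panels to the root. Divide the leaves as evenly as possible among the last panels of the chains. Use the word problem of part (b), with $\sigma_t$ listing the chain panels level by level, in an independent uniform order within each level, and then the leaves as before.

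For any timetable $\tau$, the orders $\sigma_1$ and $\tau_1$ agree on the union of two given chains with probability at most $2^{-D}\le1/n$. By Lemma 2, outside an event of probability $O(1/n)$, all paid leaves therefore have the same father.

Repeat the argument for (b), with $\mathcal C_0$ the family of the $r$ classes and $s_0=\lceil n/r\rceil$. Then (C.3) and (C.1) give
$$V^{\rm fix}\le4(1+\varepsilon)^2(s_0/4)^{1-\gamma}+O(1).$$
Since $V^{\rm ad}=n$ and $\varepsilon$ is arbitrary, the gap of this graph is at least $(1-o(1))\,r^{1-\gamma}(n/4)^\gamma$. ∎
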